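# The Cost of Removing Collision Bias in Federated Learning with Spatially Correlated Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-driven sensing, a large event activates many clients and also changes what they measure. If the server decodes at most $k$ simultaneous updates, the rounds lost to collisions are therefore unrepresentative, and per-client importance weights cannot remove the resulting bias. We determine the cost of removing it for smooth nonconvex objectives and stateless clients. Let $\chi$ be the mean fraction of clients that are active together with a given active client. At high accuracy, the constraint multiplies the minimax number of rounds by a factor of order $1/\chi$ for $k=1$, $1+\ln^2(1/\chi)$ for $k=2$, and $1+\ln(1/\chi)/\ln k$ for $k\ge3$. An explicit unbiased scheme attains these factors, and the lower bounds cover adaptive protocols with collision detection and data-dependent access. For unbiased aggregation, we also obtain the exact leading constants.

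*Federated Learning, Correlated Activity, Random Access, Minimax Complexity*

## I. Introduction

In federated learning (FL) over sensor networks, a client may have an update only when it observes a rare event. Harrak et al. [1] modeled this situation with correlated, variable-size active sets, and corrected unequal participation by importance weighting. They also simulated a channel on which a group's updates are lost whenever more than $k=M_{\max}$ of its clients transmit, where $k$ represents the number of frequency bands. Learning became slower, and they called for a joint design of learning and communication.

Their analysis treats the data of an active client as independent of who else is active. In the motivating applications, the two are linked. A severe flood triggers more sensors and produces higher readings, so the channel preferentially erases the most severe observations.

We ask how many bands are needed to remove this bias, and at what cost. The answer depends sharply on the first few bands. When an active client is accompanied by $O(1)$ of the $M$ clients on average, the number of rounds exceeds that of an unconstrained channel by a worst-case factor of order

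$$M\quad(k=1),\qquad \ln^2M\quad(k=2),\qquad \frac{\ln M}{\ln k}\quad(3\le k\le M).$$

With one band, no protocol improves on polling one client per round by more than a constant. A second band reduces the loss from linear to polylogarithmic, and a third removes one more logarithm.

We first give the lower bound (Theorem 1). We then construct a matching scheme, valid for arbitrary activity probabilities and correlations (Theorem 2). Finally, we show that its second moment has the best possible leading constant (Theorem 3).

### A. Related Work

Participation bias is corrected by weighting in [1]–[5]. These schemes rely on participation being ignorable given the client or its observed covariates, which fails here. Correlated availability with a communication budget is studied in [6], where the server selects among clients that it knows to be available. FL over multichannel ALOHA is proposed in [7]. To our knowledge, no earlier work determines the cost of collisions that depend on the data through the size of the event.

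Sweeping geometrically spaced access probabilities is a classical response to unknown contention [8], and spatially correlated contention is treated in [9]. These protocols contend repeatedly for the same event. In our setting, each event gets one slot. Our estimator combines Haldane's inverse sampling estimator [10], in a curtailed form [11], with the random choice of one term of a series [12]. Related small-sample variance thresholds occur in priority sampling [13].

The order $\epsilon^{-4}$ for stochastic nonconvex optimization is optimal by [15], which builds on the chain construction of [14]. Our lower bound uses a chain and noise gates of this type. Hiding each link by weakly biased signs behind a radial map, with a stagewise information bound, appears in [16]. Coordinatewise information bounds for interactive protocols appear in [17]. The new ingredients are the information bound for the collision channel, the participation laws that make it tight, and the matching scheme.

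## II. System Model

### A. Federated Learning

In each round, client $m\in[M]$ has an activity indicator $X_m\in\{0,1\}$ and, if active, a sample $\xi_m$. Rounds are i.i.d. Within a round, the joint law of all activities and samples is arbitrary. The server minimizes

$$F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad F_m(w)=\mathbb E[f_m(w,\xi_m)\mid X_m=1]. \tag{1}$$

**Assumption 1.** *$F$ is $\beta$-smooth and $F(w_0)-\inf F\le\Delta$. Differentiation and expectation commute in (1), and $\|\nabla f_m(w,\xi)-\nabla F(w)\|\le\sigma$ for all $m,w,\xi$.*

The goal is to output $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $1/2$. The dimension of $w$ is unrestricted.

### B. Client Participation

Let $\mathcal M=\{m:X_m=1\}$ and $p_m=\Pr(X_m=1)>0$. Define

$$a_m=\frac1{Mp_m},\qquad A=\sum_{m=1}^Ma_m,\qquad W=\sum_{m\in\mathcal M}a_m .$$

Then $\mathbb EW=1$. Writing $g_m=\nabla f_m(w,\xi_m)$, the Horvitz–Thompson sum $\sum_{m\in\mathcal M}a_mg_m$ has mean $\nabla F(w)$.

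**Assumption 2.** *For some $\chi\in[1/M,1]$,*

$$\mathbb EW^2=\frac1{M^2}\sum_{m,m'}\frac{\mathbb E[X_mX_{m'}]}{p_mp_{m'}}\le V:=\chi A. \tag{2}$$

Every law satisfies (2) with equality for some such $\chi$, since $A/M\le\mathbb EW^2\le A$. If all $p_m=p$, then $V=\chi/p$, and (2) says that $\mathbb E[|\mathcal M|\mid X_m=1]$, averaged over $m$, is at most $\chi M$.

### C. Communication Constraint

All clients share one channel, subject to the constraint that [1] imposes on each group. A *protocol* proceeds as follows in each round.

- Using its past observations and a random seed, the server chooses a point $w$ and an access rule for each client.
- Each active client computes the report $(f_m(w,\xi_m),g_m)$ and applies its rule to the report to decide whether to send it.
- If at most $k$ clients transmit, the server receives their identities and reports. Otherwise, it learns only that a collision occurred.

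This includes scheduling, ALOHA (the server can draw the clients' coins), and access based on gradient norms. As in FedSGD, clients are stateless. This matters for the lower bound, because clients that store gradients could deliver them later without collisions.

## III. Convergence Analysis

We first show that per-client weights are insufficient. Let $p\le2/(M+1)$ and $f_m(w,\xi)=(w-\xi)^2/2$. With probability $Mp/2$, one uniformly chosen client is active and observes $0$. With probability $p/2$, all clients are active and observe $1$. Otherwise, no client is active.

The minimizer of $F$ is $1/2$. By symmetry, the importance weights of [1] are equal and only rescale the step size. The expected update vanishes at $1/(M+1)$ on an unconstrained channel, and at $0$ if $k<M$. The Horvitz–Thompson sum repairs the first error. No reweighting repairs the second, since every received sample equals $0$.

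The access rule must therefore change. To state the cost of doing so, define

$$\rho_k(\chi)=\begin{cases}1/\chi,&k=1,\\ 1+\ln^2(1/\chi),&k=2,\\ 1+\ln(1/\chi)/\ln k,&k\ge3,\end{cases}\qquad T_\epsilon=\frac{\beta\Delta\sigma^2}{\epsilon^4}\,V\rho_k(\chi). \tag{3}$$

Throughout, $c$ and $C$ denote positive universal constants. All proofs are in the Appendix.

**Theorem 1.** *Let $k\ge1$ and $4(p+1/M)\le\chi\le1$. There is a participation law with all $p_m=p$, satisfying Assumption 2, for which the following holds. Suppose that*

$$\epsilon^2\le c\beta\Delta,\qquad \sigma^2/\epsilon^2\ge C\chi^{-2}\left(\chi^{-1}+\ln(2+T_\epsilon)\right). \tag{4}$$

*Then every protocol with $T\le cT_\epsilon$ rounds has $\Pr(\|\nabla F(\hat w)\|\le\epsilon)\le1/4$ on some instance satisfying Assumption 1. This holds even if the protocol knows the participation law.*

In the hard law, an event has a random intensity, given which clients activate independently. This is the mechanism of the experiment in [1], with more intensity levels. All clients have the same objective.

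The factor $\rho_k$ is caused by the dependence between the data and the active set. To see this, take an exchangeable law and suppose that the data are independent of the active set. Let each active client transmit with probability $1/(2M\chi)$. A transmitting client meets at most $1/2$ competitors on average. Hence one band delivers an unbiased gradient with probability at least $1/(4V)$ per round, and no factor $\rho_k$ arises.

## IV. Bias Mitigation

For $k=1$, the server polls a single client $m$, chosen with probability $a_m/A$, and sets $\hat g=AX_mg_m$.

For $k\ge2$, it can do much better. If few clients are invited and several answer, the event was probably large. Such rounds can stand in for the large events that collide when many clients are invited. A single answer gives much weaker evidence, because it may come from one of many small events.

Let $R=\max\{2,\lceil1/\chi\rceil\}$ and $L_R=\sum_{n=2}^R1/n$. For $k=2$, set $\lambda_2=1$ and $r=2\ln R\,(1+\ln R)$. For $k\ge3$, set

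$$\Lambda_k=\sum_{l=3}^k\frac{l-2}{l(l-1)},\qquad \lambda_l=\frac{l-2}{l(l-1)\Lambda_k}\ \ (3\le l\le k),\qquad r=\frac{\ln R}{\Lambda_k}. \tag{5}$$

All other $\lambda_l$ are zero. Let $\alpha=\sqrt2/(\sqrt2+\sqrt r)$. Each round has three steps.

1. With probability $\alpha$, the round is *regular* and $n=R$. Otherwise, it is a *correction* round, and $n\in\{2,\dots,R\}$ is drawn with probability $1/(nL_R)$.
2. The server draws a list of $n$ client indices independently, with probabilities $a_m/A$. An active client transmits if it is listed.
3. Let $H$ be the number of active list entries, counted with multiplicity, and let $\bar g$ be their average gradient. If $H=0$ or a collision occurs, set $\hat g=0$. Otherwise, set $\hat g=AZ\bar g$, where

$$Z=\begin{cases}\dfrac{H}{\alpha R}\displaystyle\sum_{l>H}\lambda_l&\text{in a regular round},\\[3mm] \dfrac{L_R}{1-\alpha}\,\lambda_H\,\dfrac{H(H-1)}{n-1}&\text{in a correction round}.\end{cases} \tag{6}$$

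The server then updates $w_t=w_{t-1}-\eta\hat g$.

**Theorem 2.** *Suppose that Assumption 2 holds. Let $Q=A$ for $k=1$, and $Q=(\sqrt2+\sqrt r)^2V$ for $k\ge2$. Then*

$$\mathbb E[\hat g\mid\mathcal M,(g_m)]=\sum_{m\in\mathcal M}a_mg_m, \tag{7}$$

*and $\mathbb E\|\hat g\|^2\le QD$ whenever all $\|g_m\|^2\le D$. If Assumption 1 also holds and $\eta=\min\{1/(2\beta Q),\sqrt{\Delta/(\beta Q\sigma^2T)}\}$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{4\beta\Delta Q}T+4\sqrt{\frac{\beta\Delta\sigma^2Q}T}. \tag{8}$$

Since $\Lambda_k=\Theta(\ln k)$, we have $Q=O(V\rho_k(\chi))$. Under (4), a uniformly chosen iterate therefore succeeds after $O(T_\epsilon)$ rounds. **The minimax round complexity in the setting of Theorem 1 is thus $\Theta(T_\epsilon)$, uniformly in $k$.** The unconstrained channel is the case $k=M$, where $\rho_M\le2$.

The probabilities $p_m$ need not be known in advance. Estimating them costs $O(\epsilon^{-2})$ rounds, which is of lower order as $\epsilon\to0$ (Appendix C).

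The weights in (5) are also optimal in a finer sense. An *unbiased rule* is any one-round protocol, with reports $g_m$ in the unit ball, whose output satisfies (7). Let $Q_k^*$ be the infimum of all $Q$ such that, in every dimension, some unbiased rule has $\mathbb E\|\hat g\|^2\le Q$ for all joint laws with $p_m=p$ that satisfy Assumption 2.

**Theorem 3.** *If $\chi\ge4(p+1/M)$, then $Q_1^*=V/\chi$. For fixed $k$, as $\chi\to0$ with $(p+1/M)/\chi\to0$,*

$$Q_2^*\sim2V\ln^2\frac1\chi,\qquad Q_k^*\sim\frac V{\Lambda_k}\ln\frac1\chi\quad(k\ge3). \tag{9}$$

In particular, the optimal factors for three and four bands are asymptotically $6\ln(1/\chi)$ and $3\ln(1/\chi)$.

## V. Numerical Results

The table evaluates the guarantee $Q/V$ of Theorem 2, rounded up; it is not a simulation. For comparison, scheduling $k$ independently drawn clients avoids all collisions and gives $Q/V=1-1/k+1/(k\chi)$.

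| $\chi$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | Scheduling, $k=4$ |
|---|---|---|---|---|---|
| $10^{-2}$ | 100 | 74 | 45 | 27 | 26 |
| $10^{-3}$ | 1000 | 141 | 62 | 36 | 251 |
| $10^{-4}$ | 10000 | 229 | 79 | 45 | 2501 |

Scheduling is adequate for small networks. The new scheme gains when events typically involve a small fraction of a large network.

## VI. Conclusion

When the size of an event affects its data, collisions create a bias that per-client weights cannot remove. We determined the minimax cost of removing it for every number of bands, together with the leading constants for unbiased aggregation. The lower bounds concern high dimension, worst-case laws and all-or-nothing decoding. The optimal cost for a known event geometry, and for accuracies outside (4), remains open.

## APPENDIX

### A. Preliminaries

Write $\pi_{n,l}(u)=\binom nlu^l(1-u)^{n-l}$, which is zero for $l>n$. In Bernoulli($u$) trials, the $l$th success occurs at trial $n$ with probability

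$$\frac ln\pi_{n,l}(u)=u\,\pi_{n-1,l-1}(u). \tag{10}$$

For $s\ge l$, the beta integral gives

$$\int_0^1\frac{\pi_{s,l}}{u}du=\frac1l,\qquad\int_0^1\frac{\pi_{s,l}}{u^2}du=\frac s{l(l-1)},\qquad\int_0^1\frac{\pi_{s,l}}{u^3}du=\frac{s(s-1)}{l(l-1)(l-2)}, \tag{11}$$

for $l\ge1$, $l\ge2$ and $l\ge3$, respectively.

**Lemma 1** (Curtailed inverse sampling [10], [11]). *For $l,R\ge2$,*

$$\sum_{i<l}\frac iR\pi_{R,i}(u)+\sum_{n=2}^R\frac{l(l-1)}{n(n-1)}\pi_{n,l}(u)=u.$$

*Proof.* By (10), the first sum is $u$ times the probability of fewer than $l-1$ successes in $R-1$ trials. The $n$th term of the second sum is $u^2\pi_{n-2,l-2}(u)$. This is $u$ times the probability that success number $l-1$ occurs at trial $n-1$. These events partition the sample space. ∎

**Mixture laws.** Draw an intensity $U\sim\nu$ on $[0,1]$, with mean $p$. Given $U$, activate each client independently with probability $U$. Then

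$$\mathbb EW^2\le\frac1p\left(\frac1M+\frac1p\int u^2d\nu\right). \tag{12}$$

Fix a set $\mathcal U\subset(0,1]$ with $\nu(\mathcal U)>0$. With the convention $0/0=0$, define

$$b=\frac1p\int_{\mathcal U}u^2d\nu,\qquad J_{s,l}=\frac{\left(\int_{\mathcal U}u\,\pi_{s,l}\,d\nu\right)^2}{\int\pi_{s,l}\,d\nu},\qquad J=\sup_{s\ge1}\sum_{l=1}^kJ_{s,l}.$$

Note that $b\le1$ and $J\ge J_{1,1}=pb^2$.

For $\vartheta\in[-\frac12,\frac12]^B$, let $z\in\{\pm e_1,\dots,\pm e_B\}$ be conditionally independent of $\mathcal M$ given $U$, with

$$\Pr(z=\pm e_i\mid U=u)=\frac{1\pm\vartheta_i\,u\,\mathbf 1\{u\in\mathcal U\}}{2B}.\qquad\text{Then}\quad\mathbb E[z\mid X_m=1]=\frac{b\vartheta}B. \tag{13}$$

The next lemma bounds what one round reveals about $\vartheta$ when all active clients hold $z$.

**Lemma 2.** *For each value of $z$, fix a set $\mathcal A(z)\subset[M]$, and let $\mathcal S=\mathcal M\cap\mathcal A(z)$. Suppose that one observes $(z,\mathcal S)$ if $1\le|\mathcal S|\le k$, "idle" if $\mathcal S=\emptyset$, and "collision" otherwise. The law of the observation has the form $P_\vartheta=P_0+\sum_i\vartheta_iD_i$, where $P_\vartheta\ge P_0/2$ and*

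$$\sum_{i=1}^B\sum_o\frac{D_i(o)^2}{P_0(o)}\le J+\frac{2pb}B. \tag{14}$$

*Proof.* The first two claims follow from (13). Consider $o=(\pm e_i,\mathcal S)$, with $s=|\mathcal A(\pm e_i)|$ and $l=|\mathcal S|$. Then $D_{i'}(o)=0$ for $i'\ne i$, and

$$P_0(o)=\frac{\int\pi_{s,l}\,d\nu}{2B\binom sl},\qquad D_i(o)=\pm\frac{\int_{\mathcal U}u\,\pi_{s,l}\,d\nu}{2B\binom sl}.$$

Summing over $\mathcal S$ shows that each of the $2B$ values of $z$ contributes at most $J/(2B)$ to (14).

If $o$ is "idle" or "collision", then

$$D_i(o)=\frac1{2B}\int_{\mathcal U}u\,\big[\Pr(o\mid u,e_i)-\Pr(o\mid u,-e_i)\big]\,d\nu .$$

Cauchy–Schwarz gives $D_i(o)^2\le(pb/B)\Pr_{\vartheta=0}(o,\ z\in\{\pm e_i\})$. Summing over $i$, each of these two outcomes contributes at most $pb/B$. ∎

**Lemma 3.** *Let $4(p+1/M)\le\chi\le1$. Among pairs $(\nu,\mathcal U)$ whose mixture law has mean $p$ and satisfies Assumption 2:*

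*(a) some pair has $b\ge c\chi$ and $b^2/J\ge cV\rho_k(\chi)$;*

*(b) for $k=1$, some pair has $b^2/J=1/p$;*

*(c) for fixed $k\ge2$, in the limit of Theorem 3, the supremum of $b^2/J$ is at least $1-o(1)$ times the corresponding expression in (9).*

*Proof.* Let $\kappa=\chi-2p-1/M$ and $L=\ln(1/\kappa)$. Then $2p<\chi/2\le\kappa<\chi$.

Given a probability measure $\mu$ on $[\kappa,1]$, set $\nu(du)=p\kappa u^{-2}\mu(du)$ on that interval. This part has mass at most $p/\kappa\le1/2$ and first moment at most $p$. Place the remaining mass at the point $u_*\in[0,2p]$ that makes the mean equal to $p$. Then $\int u^2d\nu\le p\kappa+2p^2$, so Assumption 2 follows from (12). For $\mathcal U\subset(\kappa,1]$, we have

$$b=\kappa\mu(\mathcal U),\qquad J_{s,l}\le p\kappa\int_{\mathcal U}\pi_{s,l}\,d\mu, \tag{15}$$

where the inequality is Cauchy–Schwarz.

*One band.* Let $\mu$ be the unit mass at $1$ and $\mathcal U=\{1\}$. Then $b=\kappa$, and $J_{s,1}=0$ for $s>1$. Hence $b^2/J=1/p=V\rho_1(\chi)$. This proves (b), and (a) for $k=1$.

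*A bound uniform in $k$.* Let $\mu_0$ have density $1/(Lu)$ on $(\kappa,1]$. Take $\mu=\mu_0$ and $\mathcal U=(\kappa,1]$, so that $b=\kappa$. By (15) and (11), $J\le p\kappa$ and $J_{s,l}\le p\kappa/(Ll)$. Therefore

$$\frac{b^2}J\ge\frac\kappa p\max\left\{1,\frac L{1+\ln k}\right\}, \tag{16}$$

which proves (a) for $k\ge3$.

*Leading constants.* Fix $k\ge2$, $\omega\in(0,1)$ and $\delta\in(0,1/4]$. Let $\mu$ be $\omega\mu_0$ plus a mass $1-\omega$ at $\kappa$, and let $\mathcal U=[\kappa^{1-\delta},\kappa^\delta]$. Then $b=\omega(1-2\delta)\kappa$. The measure $\nu$ has an atom of mass $(1-\omega)p/\kappa$ at $\kappa$. On $(\kappa,1]$ it has density $Ku^{-3}$, where $K=\omega p\kappa/L$. The following estimates hold as $\kappa\to0$, uniformly in $s$, $p$ and $M$.

Suppose first that $s\notin[\kappa^{-\delta/2},\kappa^{-1+\delta/2}]$. For $u\in\mathcal U$, either $su\le\kappa^{\delta/2}$ or $su\ge\kappa^{-\delta/2}$. Since $\pi_{s,l}(u)\le e^k(su)^le^{-su}$, (15) gives $J_{s,l}=O(p\kappa^{1+\delta/2})$ for $1\le l\le k$.

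For the remaining $s$, we have $s\to\infty$ and $s\kappa\le\kappa^{\delta/2}\to0$. There are three cases.

- For $l=1$, we have $\int_{\mathcal U}u\pi_{s,1}d\nu\le sp\kappa$. The atom at $\kappa$ gives $\int\pi_{s,1}d\nu\ge(1-o(1))(1-\omega)ps$. Thus $J_{s,1}=O(p\kappa^{1+\delta/2})$.

- For $l=2$, (11) gives $\int_{\mathcal U}u\pi_{s,2}d\nu\le Ks/2$. The atom gives $\int\pi_{s,2}d\nu\ge(1-o(1))(1-\omega)p\kappa s^2/2$. Thus
$$J_{s,2}\le(1+o(1))\frac{\omega^2p\kappa}{2(1-\omega)L^2}.$$

- For $3\le l\le k$, (11) gives $\int_{\mathcal U}u\pi_{s,l}d\nu\le Ks/(l(l-1))$. Also $\int_0^\kappa u^{-3}\pi_{s,l}du\le s^2(s\kappa)^{l-2}=o(s^2)$. By (11), $\int\pi_{s,l}d\nu\ge(1-o(1))Ks^2/(l(l-1)(l-2))$. Thus
$$J_{s,l}\le(1+o(1))\frac{\omega p\kappa}L\cdot\frac{l-2}{l(l-1)}.$$

Since $\kappa^{\delta/2}=o(L^{-2})$, these estimates give

$$\frac{b^2}J\ge(1-o(1))(1-2\delta)^2\,\frac\kappa p\cdot\begin{cases}2(1-\omega)L^2,&k=2,\\ \omega L/\Lambda_k,&k\ge3.\end{cases} \tag{17}$$

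In the limit of Theorem 3, $\kappa\sim\chi$. After taking this limit, let $\delta\to0$, and let $\omega\to0$ for $k=2$ or $\omega\to1$ for $k\ge3$. This proves (c).

For (a) with $k=2$, use (17) with $\omega=1/2$ and $\delta=1/4$ when $\kappa$ is below a universal constant. Otherwise $\rho_2(\chi)$ is bounded, and (16) suffices. ∎

### B. Proof of Theorem 1

Take $(\nu,\mathcal U)$ from Lemma 3(a). We construct an instance with integer parameters $N,B$ and a noise level $\Sigma$, subject to

$$B\ge\max\{4096,\ 2/b,\ 256\ln(N(T+1))\},\qquad\gamma:=\frac{\sqrt B}{\Sigma b}\le\frac12. \tag{18}$$

In particular, $\Sigma\ge1$.

**Step 1: The objective.** On $\mathbb R^B$, let $h(x)=\sqrt{1+\|x\|^2}$ and $\phi(x)=\nabla h(x)=x/h(x)$. Then $\|\phi\|^2=1-h^{-2}$, and the Jacobian of $\phi$ is $(\mathrm{Id}-\phi\phi^\top)/h$. The first two derivatives of $\phi$ are bounded in operator norm, independently of $B$.

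Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,3/8]$ and $1$ on $[1/2,\infty)$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{\pm1\}^B$, and let $v_j=\theta_j/\sqrt B$. For $x=(x_1,\dots,x_N)\in(\mathbb R^B)^N$, set $y_0=1$, $y_j=\langle v_j,\phi(x_j)\rangle\in(-1,1)$, and

$$\bar G(x)=\sum_{j=1}^N\left[\tfrac14h(x_j)-\psi(y_{j-1})(1+y_j)\right].$$

We have $\bar G(0)-\inf\bar G\le2N$. Each summand has a universally bounded Hessian, and each block occurs in at most two summands. Hence $\bar G$ is $C_1$-smooth for a universal $C_1$.

We claim that

$$y_N<1/2\quad\Longrightarrow\quad\|\nabla\bar G(x)\|\ge1/16. \tag{19}$$

Let $j$ be the first index with $y_j<1/2$, and abbreviate $y=y_j$, $h=h(x_j)$ and $\phi=\phi(x_j)$. Then

$$\nabla_{x_j}\bar G=\tfrac14\phi-\frac\Psi h(v_j-y\phi),\qquad\Psi=1+\psi'(y_j)(1+y_{j+1})\ge1,$$

where $\Psi=1$ if $j=N$. Consequently,

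$$\langle\nabla_{x_j}\bar G,\phi-v_j\rangle=\tfrac14(1-h^{-2}-y)+\frac\Psi h(1-y^2-yh^{-2}).$$

For $0\le y<1/2$, this is at least $\frac18-\frac1{4h^2}+\frac1{4h}\ge\frac18$. For $y<0$, the inequality $1-y^2\ge h^{-2}$ shows that it is at least $\frac14(1-h^{-2})+h^{-3}$. This is again at least $\frac18$, as the cases $h\le2$ and $h>2$ show. Since $\|\phi-v_j\|\le2$, (19) follows.

**Step 2: The losses.** In each round, all active clients hold the same sample $\xi=(z_1,\dots,z_N)$. Given $U$, the $z_j$ are independent of each other and of $\mathcal M$, and $z_j$ follows (13) with $\vartheta=\gamma\theta_j$. Thus $\mathbb E[\Sigma z_j\mid X_m=1]=v_j$.

Let $q(y)=1-\psi(y+1/4)$, which equals $1$ for $y\le1/8$ and $0$ for $y\ge1/4$. Define

$$\Gamma_j(x)=\psi(y_{j-1})\prod_{i=j}^Nq(y_i),\qquad G(x,\xi)=\bar G(x)-\sum_{j=1}^N\Gamma_j(x)\langle\Sigma z_j-v_j,\phi(x_j)\rangle .$$

Then $\mathbb E[G(x,\xi)\mid X_m=1]=\bar G(x)$.

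The closed supports of the $\Gamma_j$ are disjoint. Indeed, for $i<j$, the support of $\Gamma_i$ requires $y_{j-1}\le1/4$, while that of $\Gamma_j$ requires $y_{j-1}\ge3/8$.

Since $1-q$ is nonnegative with bounded second derivative, $q'^2\le C(1-q)$. Therefore

$$\sum_iq'(y_i)^2\prod_{l\ne i}q(y_l)^2\le C\sum_i(1-q(y_i))\prod_{l\ne i}q(y_l)\le C,$$

where the indices range over $\{j,\dots,N\}$. It follows that $\|\nabla\Gamma_j\|$ is universally bounded. Hence $\|\nabla G(x,\xi)-\nabla\bar G(x)\|\le C_2\Sigma$ for a universal $C_2$.

**Step 3: The cost of one stage.** We may fix the seed of the protocol. On the open set $\mathcal O_j=\{x:y_i<1/8\text{ for all }i\ge j\}$, the loss $G$ equals

$$\begin{aligned}G_j(x,\xi)={}&\tfrac14\sum_{i=1}^Nh(x_i)-\psi(y_{j-1})\big(1+\langle\Sigma z_j,\phi(x_j)\rangle\big)\\&-\sum_{i<j}\psi(y_{i-1})\Big[1+y_i+\langle\Sigma z_i-v_i,\phi(x_i)\rangle\prod_{l=i}^{j-1}q(y_l)\Big].\end{aligned}$$

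This formula defines $G_j$ everywhere and does not contain $\theta_j,\dots,\theta_N$.

Call a round *informative* if its point has $y_{j-1}\ge3/8$. In such a round, the value and gradient of $G_j$ depend on $\xi$ only through $z_j$. In every other round, they depend on $\xi$ only through $z_1,\dots,z_{j-1}$.

Set $n_0=\lfloor2^{-16}\Sigma^2b^2/J\rfloor$. In *experiment $j$*, run the protocol on $G_j$, but return "idle" in every informative round after the first $n_0$. Condition on $\theta_1,\dots,\theta_{j-1}$, and let $Y$ be the transcript. Its law depends on the remaining signs only through $\theta_j$.

In each of the first $n_0$ informative rounds, the server's observation is a function of the observation in Lemma 2. Here $\mathcal A(z)$ is the set of clients whose rule accepts the report generated by $z_j=z$. Let $\theta_j^{(i)}$ denote $\theta_j$ with coordinate $i$ flipped. Bounding relative entropy by chi-square divergence gives

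$$\sum_i\mathrm{KL}\big(P_{\gamma\theta_j}\,\|\,P_{\gamma\theta_j^{(i)}}\big)\le\sum_{i,o}\frac{(2\gamma D_i(o))^2}{P_0(o)/2}\le8\gamma^2\Big(J+\frac{2pb}B\Big)\le16\gamma^2J.$$

The last step uses $B\ge2/b$ and $J\ge pb^2$. All other rounds contribute no relative entropy. Therefore

$$\begin{aligned}I(\theta_j,\dots,\theta_N;Y)=I(\theta_j;Y)&\overset{(i)}\le\sum_iI(\theta_{j,i};Y\mid\theta_{j,-i})\\&\overset{(ii)}\le\sum_i\mathbb E\,\mathrm{KL}\big(P_{Y\mid\theta_j}\,\|\,P_{Y\mid\theta_j^{(i)}}\big)\overset{(iii)}\le16n_0\gamma^2J\le\frac B{4096},\end{aligned}$$

where (i) uses independence of the coordinates, (ii) uses convexity, and (iii) uses the chain rule over rounds and data processing.

Let $\mathcal E_j$ be the event that one of the $T$ queried points, or the output, lies outside $\mathcal O_j$ in experiment $j$. If $Y$ were independent of $(\theta_j,\dots,\theta_N)$, Hoeffding's inequality would bound its probability by $N(T+1)e^{-B/128}\le e^{-B/256}$. Data processing applied to the indicator of $\mathcal E_j$ now gives

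$$\Pr(\mathcal E_j)\le\frac{B/4096+\ln2}{B/256}\le\frac18. \tag{20}$$

**Step 4: Adding the stages.** Return to the run on $G$, and regard the output as point number $T+1$. Let $\tau_j$ be the index of the first point outside $\mathcal O_j$, or $\infty$ if there is none. Set $\tau_0=1$. The $\tau_j$ are nondecreasing, because $\mathcal O_j\subset\mathcal O_{j+1}$.

Call stage $j$ *fast* if $\tau_j\le T+1$ and $\tau_j-\tau_{j-1}\le n_0$. Couple the true run with experiment $j$ by using the same activities and samples. No round before $\tau_{j-1}$ is informative. If stage $j$ is fast, the two runs therefore choose the same points up to and including index $\tau_j$, and $\mathcal E_j$ occurs. By (20), each stage is fast with probability at most $1/8$.

Suppose that $T\le N(n_0+1)/2$. If the output has gradient norm below $1/16$, then $\tau_N\le T+1$ by (19). The stage lengths then sum to at most $T$, so at least $N/2$ stages are fast. By Markov's inequality, this has probability at most $1/4$. Averaging over the seed, the same bound holds for some fixed $(\theta_1,\dots,\theta_N)$.

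**Step 5: Scaling.** Take $w_0=0$, and set

$$\ell=\frac{32C_1\epsilon}\beta,\qquad f_m(w,\xi)=32\epsilon\ell\,G(w/\ell,\xi),\qquad N=\Big\lfloor\frac\Delta{64\epsilon\ell}\Big\rfloor,\qquad\Sigma=\frac\sigma{32C_2\epsilon}.$$

Assumption 1 holds, and $\|\nabla F(w)\|\le\epsilon$ implies $\|\nabla\bar G(w/\ell)\|\le1/32$. The first condition in (4) gives $N=\Theta(\beta\Delta/\epsilon^2)$.

Choose the smallest $B$ allowed by (18). Since $N,T=O(T_\epsilon)$ and $b\ge c\chi$, we have $B=O(\chi^{-1}+\ln(2+T_\epsilon))$. The second condition in (4) then gives $\gamma\le1/2$. Finally, Lemma 3(a) yields

$$N(n_0+1)/2\ge2^{-17}N\Sigma^2b^2/J\ge cT_\epsilon .$$

Step 4 completes the proof. ∎

### C. Proof of Theorem 2

For $k=1$, (7) is immediate, and $\mathbb E\|\hat g\|^2\le DA^2\,\mathbb E[W/A]=AD$.

Let $k\ge2$. Condition on $\mathcal M$ and the gradients, and put $u=W/A$. The case $u=0$ is trivial, so assume $u>0$. Given $n$, the count $H$ is binomial with parameters $n$ and $u$. A collision implies $H>k$, in which case (6) gives $Z=0$. Thus $\hat g=AZ\bar g$ whenever $H\ge1$, including in collided rounds.

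Given the type of round, $n$ and $H$, the active list entries are independent with probabilities $a_m/W$. Hence $\bar g$ has conditional mean $W^{-1}\sum_{m\in\mathcal M}a_mg_m$. Moreover, Lemma 1 and $\sum_l\lambda_l=1$ give

$$\mathbb E[Z\mid u]=\sum_l\lambda_l\left[\sum_{i<l}\frac iR\pi_{R,i}(u)+\sum_{n=2}^R\frac{l(l-1)}{n(n-1)}\pi_{n,l}(u)\right]=u.$$

Since $Au=W$, this proves (7).

For the second moment, (6) and (10) give

$$\mathbb E[Z^2\mid u]\le\frac{u^2+u/R}\alpha+\frac{L_Ru^2}{1-\alpha}\sum_l\lambda_l^2\,l(l-1)\sum_{n=l}^R\frac{\pi_{n-2,l-2}(u)}{n-1}.$$

For $l=2$, the inner sum is at most $1+\ln R$. For $l\ge3$, it is at most $\sum_{n\ge l}\pi_{n-2,l-2}(u)/(n-2)=1/(l-2)$, by (10). By (5), $\sum_l\lambda_l^2\,l(l-1)/(l-2)=1/\Lambda_k$ for $k\ge3$.

Since $L_R\le\ln R$, the second term is at most $ru^2/(1-\alpha)$ for every $k\ge2$. Using $A/R\le V$, we obtain

$$\mathbb E(AZ)^2\le\frac{\mathbb EW^2+(A/R)\,\mathbb EW}\alpha+\frac{r\,\mathbb EW^2}{1-\alpha}\le V\Big(\frac2\alpha+\frac r{1-\alpha}\Big)=Q. \tag{21}$$

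As $\|\bar g\|^2\le D$, the second-moment bound follows.

Under Assumption 1, we may take $D=2\sigma^2+2\|\nabla F(w_{t-1})\|^2$ conditionally on the past. Smoothness and $\eta\le1/(2\beta Q)$ give

$$\mathbb EF(w_t)\le\mathbb EF(w_{t-1})-\frac\eta2\mathbb E\|\nabla F(w_{t-1})\|^2+\beta\eta^2Q\sigma^2 .$$

Summing over $t$ bounds the left side of (8) by $2\Delta/(\eta T)+2\beta\eta Q\sigma^2$. The choice of $\eta$ gives (8). ∎

**Estimated probabilities.** Suppose that the scheme uses fixed weights $\hat a_m$ with $|\hat a_m/a_m-1|\le\zeta\le1/4$. By (21), the second-moment bound grows by a factor of at most $2$. By (7), the bias has norm at most $\zeta(\sigma+\|\nabla F\|)$, so

$$\langle\nabla F,\mathbb E\hat g\rangle\ge\tfrac12\|\nabla F\|^2-\zeta^2\sigma^2 .$$

With step size $\eta/4$, the same summation gives (8) up to a universal factor, plus $4\zeta^2\sigma^2$. For $\epsilon\le\sigma$, it therefore suffices to take $\zeta=c\epsilon/\sigma$. By the Chernoff bound, polling clients one at a time achieves this accuracy for all clients, with probability at least $0.9$, in $O\big(M\sigma^2\ln(2M)/(\epsilon^2\min_mp_m)\big)$ rounds.
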